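# On the Smallest Attainable Condition Number Loss in Gaussian Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A covariance estimate that is to be inverted is naturally judged by its condition number relative to the true covariance matrix. The smallest such loss attainable by eigenvalue shrinkage has been derived for spiked models in a large-dimensional limit. For zero-mean Gaussian data, we determine it for every positive definite covariance matrix, in every dimension and without asymptotics. The answer is an explicit function of the population eigenvalues. It is sharp up to absolute constant factors and a shift of the sample size that is logarithmic in the inverse failure probability. The lower bound applies to an oracle that chooses the shrinkage knowing the true matrix. The upper bound is attained by a data-driven estimator built from a weighted sum of eigenvalue truncations, of the kind used in condition-number-regularized estimation. We also show that no single truncation has this property, and that some shift of the sample size is unavoidable when the dimension exceeds the sample size.

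## 1 Introduction

Condition-number-regularized estimation (CondReg; Won et al., 2013) stabilizes a sample covariance matrix without assuming sparsity. Let the $n$ rows of $X\in\mathbb R^{n\times p}$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ has eigenvalues $\tau_1\ge\dots\ge\tau_p>0$. Let $S=X^TX/n$ have eigenvalues $l_1\ge\dots\ge l_p$. CondReg applies to these eigenvalues the truncation
$$\operatorname{clip}(l;a,b)=\min\{\max(l,a),b\}.$$
Oh et al. (2015) proved that, as the bound on the condition number varies, the point $(u,v)=(1/b,1/a)$ follows a piecewise linear path that can be computed in $O(p)$ operations. This leads to a statistical question. How much of the ill-conditioning of $S$ can be removed by truncations, or by any other method?

When an estimate $A\succ0$ is inverted in place of $\Sigma$, the relevant quantity is the condition number loss
$$L(A,\Sigma)=\operatorname{cond}(\Sigma^{-1/2}A\Sigma^{-1/2}).\tag{1}$$
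It measures the quality of $A$ as a preconditioner for $\Sigma$. In mean-variance portfolio selection, using $A$ divides the Sharpe ratio by $\frac12(L+L^{-1}+2)^{1/2}$ for the least favorable mean vector (Donoho and Ghorbani, 2018, Lemma 1.5.1). Our benchmark is the oracle loss
$$L^*(S,\Sigma)=\inf_{\varphi>0}L(\varphi(S),\Sigma).$$
The infimum is taken with both the data and $\Sigma$ known, so it bounds from below the loss of every orthogonally equivariant function of $S$.

Donoho and Ghorbani (2018), building on Donoho et al. (2018), derive optimal shrinkage for (1) when $p/n$ converges and $\Sigma$ is the identity plus a positive semidefinite matrix of fixed rank. Ledoit and Wolf (2012, 2018) allow general limiting spectra, but their losses average over directions, whereas one direction can determine (1). Koltchinskii and Lounici (2017) find $\mathbb E\|S-\Sigma\|$ up to constants for every $\Sigma$, which concerns the absolute error of one estimator. In randomized preconditioning, a sketch whose size is a sufficient multiple of the effective dimension gives a bounded condition number for a prescribed ridge target (Lacotte and Pilanci, 2021; Frangella et al., 2023). To our knowledge, neither the order of $L^*$ for general $\Sigma$ nor an estimator attaining it has been published.

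This paper provides both. Write $d(\mu)=\sum_j\tau_j/(\tau_j+\mu)$. For $N>0$, let $\mu_N=0$ if $N\ge p$, and otherwise let $\mu_N$ solve $d(\mu_N)=N$. Define
$$K_N(\Sigma)=\min\{\operatorname{cond}(\Sigma),\Gamma_N\},\qquad \Gamma_N=\frac{N}{(N-p)_++\tau_p\sum_j\tau_j/(\tau_j+\mu_N)^2}.\tag{2}$$
We construct an estimator $\hat\Sigma$ whose only input besides the data is a confidence parameter $1\le m\le n/4$. With probability at least $1-Ce^{-cm}$,
$$c\,K_{n+2m}(\Sigma)\le L^*(S,\Sigma)\le L(\hat\Sigma,\Sigma)\le C\,K_{n-2m}(\Sigma).\tag{3}$$
The constants $c,C>0$ are absolute, and there is no restriction on $p$ or $\Sigma$. With probability close to one half, and for the least favorable eigenvectors, the lower bound also holds for arbitrary estimators that know the eigenvalues of $\Sigma$.

Two consequences follow: 1) in any dimension, $4m$ additional observations make up for not knowing $\Sigma$, up to a constant factor; and 2) if $n-p\ge4m$, no additional observations are needed, and both losses in (3) have order
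$$\frac{n}{n-p+\operatorname{tr}(\Sigma^{-1})/\|\Sigma^{-1}\|}.\tag{4}$$
In the second case, the effective rank of the precision matrix is the only feature of $\Sigma$ that matters. Section 2 proves the lower bound and Section 3 the upper bound. Section 4 shows that one truncation does not suffice, and that the shift of the sample size cannot be dropped when $p>n$.

## 2 Lower bound for every covariance matrix

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences. An event holds *at confidence $x$* if its probability is at least $1-Ce^{-cx}$. In proving such a statement, we may assume that $x$ exceeds any given absolute constant. We work in an eigenbasis of $\Sigma$, so that $X=Z\Sigma^{1/2}$ with $\Sigma$ diagonal and $Z$ a standard Gaussian matrix with columns $z_1,\dots,z_p$.

For $\mu>0$, put
$$s(\mu)=n-d(\mu),\qquad h(\mu)=p-d(\mu)=\sum_j\frac{\mu}{\tau_j+\mu},\qquad \omega(\mu)=\sum_j\frac{\tau_j\mu}{(\tau_j+\mu)^2}.$$
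The function $s$ increases from $n-p$ to $n$. Termwise comparison gives $\omega\le d$ and, for $a\ge1$,
$$s(a\mu)\ge s(\mu)+(1-1/a)\,\omega(\mu),\qquad \omega(a\mu)\le a\,\omega(\mu),\qquad h(\mu)\le(1+\mu/\tau_p)\,\omega(\mu).\tag{5}$$

We first put $\Gamma_N$ in variational form.

**Lemma 1.** *For $\mu>\mu_N$, let $\Phi_N(\mu)=(1+\mu/\tau_p)N/\{N-d(\mu)\}$. Then $1\le\Gamma_N\le\Phi_N(\mu)$, and $\Phi_N(2\mu_N+\tau_p)\le4\Gamma_N$.*

**Proof.** Let $\varrho$ be the second term in the denominator of $\Gamma_N$. Since $\varrho\le d(\mu_N)=\min(N,p)$, we have $\Gamma_N\ge1$. Next,
$$N-d(\mu)=(N-p)_++(\mu-\mu_N)\sum_j\frac{\tau_j}{(\tau_j+\mu)(\tau_j+\mu_N)}.$$
The last term is at most $\mu\varrho/\tau_p$, which gives $\Gamma_N\le\Phi_N(\mu)$. At $\mu=2\mu_N+\tau_p$ we have $\tau_j+\mu\le2(\tau_j+\mu_N)$, so the last term is at least $(1+\mu/\tau_p)\varrho/4$. The term $(N-p)_+$ is nonzero only if $\mu_N=0$, and then $1+\mu/\tau_p=2$. The final inequality follows. $\square$

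The probabilistic tool is a concentration inequality for the residual degrees of freedom of ridge regression. For $B=\operatorname{diag}(b_1,\dots,b_p)\succ0$, let $R_B=(I+ZB^{-1}Z^T)^{-1}$, so that
$$y^TR_By=\min_w\{\|y-Zw\|^2+w^TBw\}.\tag{6}$$
Let $R_{B,j}$ be the same matrix with $z_j$ and $b_j$ deleted, and put $q_j(B)=z_j^TR_{B,j}z_j$. Let $s_B\in(0,n)$ be the unique positive solution of
$$s+\sum_j\frac{s}{s+b_j}=n,\tag{7}$$
whose left side increases with $s$. If $s(\mu)>0$ and $B=\mu s(\mu)\Sigma^{-1}$, then
$$s_B=s(\mu),\qquad \operatorname{tr}R_B=n-\sum_i\frac{l_i}{l_i+t},\qquad\text{where } t=\frac{\mu s(\mu)}n.\tag{8}$$

**Lemma 2.** *For any dimensions of $Z$, any diagonal $B\succ0$ and any fixed $j$, both $\operatorname{tr}R_B$ and $q_j(B)$ lie in $[0.99s_B,\,1.01s_B]$ at confidence $s_B$.*

**Proof.** See Appendix 1. $\square$

Equation (7) is the fixed point equation of Marčenko and Pastur (1967). Nonasymptotic approximations based on it are developed by Cheng and Montanari (2024); see also Cheng (2026). We give a direct proof because we need it when $s_B$ is only a large constant, however large $n$ is.

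The next step reduces the lower bound to a quantity that involves no estimator:
$$\Delta(S,\Sigma)=\max\bigl\{\|\Sigma^{1/2}F\Sigma^{-1/2}\|^2:\ F=F^T,\ \|F\|\le1,\ FS=SF\bigr\}\ \ge\ 1.$$

**Lemma 3.** *We have $L^*(S,\Sigma)\ge\Delta(S,\Sigma)$. Moreover, let $O$ be a Haar orthogonal matrix, and draw the data from $N(0,\Sigma_O)$ with $\Sigma_O=O\Sigma O^T$. Then every estimator $A\succ0$, possibly randomized, satisfies $L(A,\Sigma_O)\ge\Delta(S,\Sigma_O)$ with probability at least $1/2$.*

**Proof.** Rescale $A=\varphi(S)$ so that $\Sigma\preceq A\preceq L\Sigma$, where $L=L(A,\Sigma)$. Every admissible $F$ commutes with $A$. Hence $F\Sigma F\preceq FAF\preceq A\preceq L\Sigma$, which is the first claim.

For the second, condition on the data and on $A$. Let $\mathcal G$ be the compact group of orthogonal matrices commuting with $S$. The conditional density of $O$ is proportional to $\exp\{-n\operatorname{tr}(\Sigma_O^{-1}S)/2\}$. Both this density and $\Delta=\Delta(S,\Sigma_O)$ are unchanged by $O\mapsto UO$ for $U\in\mathcal G$. It therefore suffices to show, for fixed $O$, that
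$$\mathcal A=\{U\in\mathcal G:\ L(A,U\Sigma_OU^T)<\Delta\}$$
has Haar measure at most $1/2$.

An admissible $F$ is a convex combination of diagonal sign matrices in a common eigenbasis of $F$ and $S$. Thus $\Delta$ is attained at a symmetric $U_0\in\mathcal G$. The matrix $\Sigma_O^{1/2}U_0\Sigma_O^{-1/2}$ is its own inverse, so $L(U_0\Sigma_OU_0,\Sigma_O)=\Delta^2$. The loss is symmetric, invariant under congruence, and satisfies $L(A_1,A_3)\le L(A_1,A_2)L(A_2,A_3)$. Consequently $U$ and $UU_0$ cannot both belong to $\mathcal A$. $\square$

We use two choices of $F$. The first is a multiple of $(S+tI)^{-1}$, and it exploits the large variance of ridge regression near the interpolation threshold (cf. Hastie et al., 2022). The second is the projection onto a null vector of $S$.

**Lemma 4.** *Let $\mu\ge\tau_p$.*

*(a) If $s(\mu)>0$, then at confidence $s(\mu)$,*
$$\Delta(S,\Sigma)\ge\frac{cn}{s(\mu)+\omega(\mu)}.$$

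*(b) If $s(\mu)=-m<0$, then at confidence $m$,*
$$\Delta(S,\Sigma)\ge\frac c{\tau_p}\min\Bigl\{\tau_1,\frac{n\mu}{m+\omega(\mu)}\Bigr\}.$$

**Proof.** See Appendix 2. $\square$

Together, Lemmas 1, 3 and 4 give the first half of (3).

**Theorem 1.** *Let $p\ge1$, $\Sigma\succ0$ and $1\le m\le n/4$. For $n$ independent $N(0,\Sigma)$ observations, with probability at least $1-Ce^{-cm}$,*
$$L^*(S,\Sigma)\ge cK_{n+2m}(\Sigma).$$
*Furthermore, let $A$ be any estimator, which may depend on $\tau_1,\dots,\tau_p$. There is an orthogonal $O$ such that, under $N(0,O\Sigma O^T)$, we have $L(A,O\Sigma O^T)\ge cK_{n+2m}(\Sigma)$ with probability at least $1/2-Ce^{-cm}$.*

**Proof.** The law of $\Delta(S,\Sigma_O)$ under $N(0,\Sigma_O)$ does not depend on $O$. By Lemma 3, it is enough to prove $\Delta\ge cK_{n+2m}$ at confidence $m$.

Let $\mu'$ be the smallest $\mu\ge\tau_p$ with $s(\mu)\ge-m$. By (5),
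$$n+2m-d(2\mu')=2m+s(2\mu')\ge\tfrac12\{m+|s(\mu')|+\omega(\mu')\}.$$
Lemma 1 then gives
$$\Gamma_{n+2m}\le\Phi_{n+2m}(2\mu')\le\frac{\mu'}{\tau_p}\cdot\frac{9n}{m+|s(\mu')|+\omega(\mu')}.\tag{9}$$
If $s(\tau_p)\le-m$, then $s(\mu')=-m$, and the claim follows from (9) and Lemma 4(b). If $s(\tau_p)\ge m$, then $\mu'=\tau_p$, and it follows from (9) and Lemma 4(a).

In the remaining case, $|s(\tau_p)|<m$ and again $\mu'=\tau_p$. Choose $\mu>\tau_p$ with $s(\mu)=m$. If $\mu\le2\tau_p$, then $\omega(\mu)\le2\omega(\tau_p)$. Otherwise (5) yields
$$\omega(\mu)\le2\omega(\mu/2)\le4\{s(\mu)-s(\mu/2)\}\le8m.$$
Either way, Lemma 4(a) gives $\Delta\ge cn/\{m+\omega(\tau_p)\}$ at confidence $m$, and (9) completes the proof. $\square$

## 3 Attaining the bound with a path of truncations

The construction rests on two matrix inequalities. Put $g=(p/n-1)_+$ and $P_t=tS(S+tI)^{-1}$, with $P_\infty=S$. The matrix $P_t$ is a smooth upper truncation of $S$, since
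$$\frac{tl}{t+l}\le\min(l,t)\le\frac{2tl}{t+l}.$$

**Lemma 5.** *Suppose $s(\mu)>0$, and let $\sigma=s(\mu)/n$ and $t=\sigma\mu$. At confidence $s(\mu)$,*
$$S+tI\succeq c\sigma^2\Sigma,\qquad P_t\preceq C(\sigma+g)\Sigma.\tag{10}$$
*If $n>p$, then $S\succeq c(1-p/n)^2\Sigma$ at confidence $n-p$. At confidence $n$, we have $S\preceq C(1+g)\Sigma$ and $\|S\|\le C(\tau_1+\operatorname{tr}\Sigma/n)$.*

**Proof.** See Appendix 1. $\square$

The first inequality in (10) extends to ridge-regularized matrices the familiar bound on the smallest singular value of a Gaussian matrix (see Rudelson and Vershynin, 2009). The two inequalities carry the powers $2$ and $1$ of $\sigma$. If truncations at dyadic values of $\sigma$ are weighted by the intermediate power $\sigma^{-3/2}$, the errors on both sides form geometric series, and no logarithmic factor is lost. The use of weights indexed by degrees of freedom goes back to James and Stein (1961).

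It remains to choose the lower truncation level. This is done in line 4 of Algorithm 1, without estimating $\tau_p$.

---

**Algorithm 1** Weighted truncation estimator

1. Set $\sigma_0\leftarrow\max\{m,4(n-p)\}/n$. If $\sigma_0>1/4$, return $\hat\Sigma=S$.
2. Set $\sigma_k\leftarrow2^k\sigma_0$, and let $J$ be the largest $k$ with $\sigma_k\le1/4$.
3. For $k=0,\dots,J$, solve $1-n^{-1}\sum_il_i/(l_i+t_k)=\sigma_k$ for $t_k>0$, and set $\psi_k\leftarrow t_k/\sigma_k^2$. Set $t_{J+1}\leftarrow\infty$.
4. Set $k^*\leftarrow\max\{k\le J:\ \psi_k\le4\min_{0\le j\le J}\psi_j\}$.
5. Set $\varphi(l)\leftarrow\sigma_{k^*}^{-1/2}\sum_{k=k^*}^J\sigma_k^{-3/2}\operatorname{clip}(l;t_{k^*},t_{k+1})$.
6. If $4(n-p)>m$, set $\varphi(l)\leftarrow\min\{\varphi(l),\,l/\sigma_0^2\}$.
7. Return $\hat\Sigma=\varphi(S)$.

---

The left side of the equation in line 3 increases from $(1-p/n)_+$ to $1$, so each $t_k$ exists almost surely. After the spectral decomposition of $S$, the algorithm solves $O(\log n)$ monotone scalar equations, each evaluated in $O(p)$ operations. In the $uv$-plane, the truncations in line 5 lie on the horizontal line $v=1/t_{k^*}$. They need not lie on the CondReg path.

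Suppose $\sigma_0\le1/4$. The map $\mu\mapsto\mu s(\mu)/n$ is an increasing bijection from $\{\mu>0:s(\mu)>0\}$ onto $(0,\infty)$. Let $\nu_k$ be the preimage of $t_k$. For each $k\le J$, apply Lemmas 2 and 5 at the two nonrandom values of $\mu$ at which $s(\mu)$ equals $0.98n\sigma_k$ and $1.02n\sigma_k$. By (8) and Lemma 2, $\nu_k$ lies between these values. Since $S+tI$ and $P_t$ increase with $t$,
$$0.98\le\frac{s(\nu_k)}{n\sigma_k}\le1.02,\qquad S+t_kI\succeq c\sigma_k^2\Sigma,\qquad P_{t_k}\preceq C(\sigma_k+g)\Sigma.\tag{11}$$
The failure probabilities sum to at most $\sum_kCe^{-c2^km}\le Ce^{-cm}$.

Let $\mathcal E$ be the event on which (11) holds for all $k\le J$, the last two bounds of Lemma 5 hold, and $S\succeq c\sigma_0^2\Sigma$ if line 6 is active. Then $\mathcal E$ holds at confidence $m$. On $\mathcal E$, the last bound in (11) also holds for $k=J+1$, because $\sigma_{J+1}>1/4$.

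For the rest of this section, $\sigma$, $t$, $\psi$ and $\nu$ denote the values at $k=k^*$. On $\mathcal E$ we have $0.98\le\psi\sigma/\nu\le1.02$.

**Lemma 6.** *On $\mathcal E$, we have $\omega(\nu)\le8n\sigma$. Moreover, either $\sigma>1/8$ or $\nu\ge\tau_p/15$.*

**Proof.** If $k^*=J$, then $\sigma>1/8$ and $\omega(\nu)\le d(\nu)<n$, so both claims hold. Suppose $k^*<J$, and write $\nu'=\nu_{k^*+1}$ and $\psi'=\psi_{k^*+1}$. By line 4, $\psi'>\psi$, and $\psi'>4\psi_k$ for some $k\le k^*$.

If $\omega(\nu)>8n\sigma$, then (5) gives $s(3\nu/2)>2.04n\sigma\ge s(\nu')$. Hence $\nu'<3\nu/2$, and
$$\frac{\psi'}\psi=\frac{\nu's(\nu')}{4\nu s(\nu)}\le\frac{1.5\times2.04}{4\times0.98}<1,$$
a contradiction.

Next let $T=\operatorname{tr}\Sigma^{-1}$. We have $h(\mu)\le T\mu$ for all $\mu$, and $h(\mu)\ge2T\mu/3$ for $\mu\le\tau_p/2$. Write
$$\psi_k=n\Bigl\{\frac{s(\nu_k)}{n\sigma_k}\Bigr\}^2\cdot\frac{\nu_k}{h(\nu_k)}\cdot\frac{h(\nu_k)}{s(\nu_k)}.$$
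The last factor equals $1+(p-n)/s(\nu_k)$. If $p\ge n$, it is at least $1$ and nonincreasing in $k$. If $p<n$, it lies in $[1/2,1]$, because $n\sigma_0\ge4(n-p)$. Thus $\nu'\le\tau_p/2$ would imply
$$\psi'\le(1.02/0.98)^2\cdot\tfrac32\cdot2\,\psi_k<4\psi_k\qquad\text{for all }k\le k^*,$$
which is impossible. So $\nu'>\tau_p/2$, and $h(\nu')\ge T\tau_p/3$. On the other hand,
$$h(\nu')=h(\nu)+s(\nu')-s(\nu)\le h(\nu)+2s(\nu)\le5h(\nu)\le5T\nu.$$
Therefore $\nu\ge\tau_p/15$. $\square$

We can now prove the second half of (3).

**Theorem 2.** *Let $p\ge1$, $\Sigma\succ0$ and $1\le m\le n/4$. For $n$ independent $N(0,\Sigma)$ observations, with probability at least $1-Ce^{-cm}$, the output of Algorithm 1 satisfies*
$$L(\hat\Sigma,\Sigma)\le CK_{n-2m}(\Sigma).$$

**Proof.** If the algorithm stops at line 1, then $n-p>n/16$. Lemma 5 gives $L(S,\Sigma)\le C$ at confidence $n$, which suffices because $K_{n-2m}\ge1$. Otherwise, we work on $\mathcal E$.

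*Step 1: a lower bound on $\hat\Sigma$.* Given $l\ge0$, choose $k\ge k^*$ with $t_k\le l<t_{k+1}$, or take $k=k^*$ if $l<t$. Then $\operatorname{clip}(l;t,t_{k+1})\ge(l+t_k)/2$. By (11), the function of line 5 therefore satisfies
$$\varphi(S)^{-1}\preceq2\sigma^{1/2}\sum_{k=k^*}^J\sigma_k^{3/2}(S+t_kI)^{-1}\preceq C\sigma^{1/2}\sum_{k=k^*}^J\sigma_k^{-1/2}\,\Sigma^{-1}\preceq C\Sigma^{-1}.$$
Line 6, when active, adds at most $\sigma_0^2S^{-1}\preceq C\Sigma^{-1}$ to this inverse. In both cases $\hat\Sigma\succeq c\Sigma$.

*Step 2: an upper bound on $\hat\Sigma$.* Since $\operatorname{clip}(l;t,b)\le t+\min(l,b)$,
$$\hat\Sigma\preceq C\psi I+2\sigma^{-1/2}\sum_{k=k^*}^J\sigma_k^{-3/2}P_{t_{k+1}}\preceq C\psi I+C\Bigl(\frac1\sigma+\frac g{\sigma^2}\Bigr)\Sigma.\tag{12}$$
The second claim of Lemma 6 gives $1/\sigma\le C(1+\psi/\tau_p)$. The first claim and (5) give
$$ng\le h(\nu)\le8n\sigma(1+\nu/\tau_p),$$
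so $g/\sigma^2\le C(1+\psi/\tau_p)$ as well. With Step 1 and $I\preceq\Sigma/\tau_p$, we obtain
$$L(\hat\Sigma,\Sigma)\le C(1+\psi/\tau_p).\tag{13}$$

If line 6 is active, then $g=0$, and the constant $C\psi$ in the scalar bound behind (12) can be replaced by $\min(C\psi,l/\sigma_0^2)$. Since $\psi\le4\psi_0$, this is at most $C\sigma_0^{-2}\min(l,t_0)$. The term $C\psi I$ in (12) is thus replaced by $C\sigma_0^{-2}P_{t_0}\preceq C\Sigma/\sigma_0$, and in this case we also have
$$L(\hat\Sigma,\Sigma)\le C/\sigma_0.\tag{14}$$

*Step 3: comparison with $\Gamma_{n-2m}$.* We claim that
$$L(\hat\Sigma,\Sigma)\le C\Bigl(1+\frac\mu{\tau_p}\Bigr)\frac n{s(\mu)}\qquad\text{whenever }s(\mu)\ge2m.\tag{15}$$
If $s(\mu)<2n\sigma_0$, then $n\sigma_0>m$. Line 6 is then active, and (14) gives the claim. Otherwise, let $k\le J$ be the largest index with $n\sigma_k\le s(\mu)/2$. Then $\nu_k<\mu$ and $n\sigma_k>s(\mu)/8$. It follows that $\psi\le4\psi_k\le Cn\mu/s(\mu)$, and (13) gives the claim.

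Now take $N=n-2m$ and $\mu=2\mu_N+\tau_p$. Then $s(\mu)>2m$ and $n/s(\mu)\le N/\{N-d(\mu)\}$. By (15) and Lemma 1, $L(\hat\Sigma,\Sigma)\le C\Gamma_N$.

*Step 4: comparison with $\operatorname{cond}(\Sigma)$.* If $d(\tau_1)\le n$, then $d(3\tau_1)\le d(\tau_1)/2\le n/2$. Taking $\mu=3\tau_1$ in (15) gives $L(\hat\Sigma,\Sigma)\le C\operatorname{cond}(\Sigma)$.

If $d(\tau_1)>n$, then $p>n$, line 6 is inactive, and $\nu>\tau_1$. Hence $\omega(\nu)\ge d(\nu)/2\ge n/4$, and Lemma 6 yields $\sigma\ge1/32$. Also $\operatorname{tr}\Sigma\le2\nu d(\nu)\le2n\nu$, so $\|S\|\le C\nu\le Ct$. Every truncation in line 5 then has its eigenvalues in $[t,Ct]$. Thus $\operatorname{cond}(\hat\Sigma)\le C$, and again $L(\hat\Sigma,\Sigma)\le C\operatorname{cond}(\Sigma)$. $\square$

**Corollary 1.** *Under the assumptions of Theorem 2, each of the following holds with probability at least $1-Ce^{-cm}$.*

*(a) If $\hat\Sigma$ is computed from $n+4m$ observations and $S$ from the first $n$, then $L(\hat\Sigma,\Sigma)\le CL^*(S,\Sigma)$.*

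*(b) If $n-p\ge4m$ and both are computed from the same $n$ observations, then $L(\hat\Sigma,\Sigma)$ and $L^*(S,\Sigma)$ are within absolute constant factors of (4).*

**Proof.** In (a), both theorems involve $K_{n+2m}$. For (b), let $\varrho=\tau_p\operatorname{tr}\Sigma^{-1}\le p$. If $N\ge p$, then
$$\Gamma_N=\frac N{N-p+\varrho}\le\frac p\varrho\le\operatorname{cond}(\Sigma),$$
so $K_N=\Gamma_N$. For $N=n\pm2m$, the ratios $N/n$ and $(N-p)/(n-p)$ both lie in $[1/2,3/2]$. $\square$

**Remark 1.** Formula (2) is easy to evaluate. Let $p\ge2n$. For $\Sigma=\operatorname{diag}(\ell,1,\dots,1)$ with $\ell\ge1$, both ends of (3) have order $\min(\ell,p/n)$. For $\tau_j=j^{-\alpha}$ with $\alpha>1$, both have order $(p/n)^\alpha$, with constants depending on $\alpha$. If instead $n-p\ge4m$, one large eigenvalue leaves the oracle loss bounded. One small eigenvalue, as in $\operatorname{diag}(1,\dots,1,1/\ell)$, raises it to order $\min\{\ell,n/(n-p)\}$.

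**Remark 2.** We have not optimized the constants. When $K_{n-2m}$ is bounded, (3) says only that the losses are bounded. The proofs use the rotation invariance of $Z$, and we make no claim for non-Gaussian data.

## 4 Limits of single truncations and of adaptation

One may ask whether a well-chosen point on the CondReg path could replace the weighted sum. The answer is no, even if both truncation levels are chosen freely with knowledge of $\Sigma$.

**Proposition 1.** *Let $n\to\infty$ with $p/n\to\gamma\in(0,1)$. Put $M=(1+\sqrt\gamma)^4/(1-\gamma)^2$ and $\Sigma=\operatorname{diag}(M,1,\dots,1,1/M)$. For every $\eta>0$, with probability tending to one,*
$$\inf_{0<a\le b}L(\operatorname{clip}(S;a,b),\Sigma)\ge M-\eta,$$
*whereas Algorithm 1 with $m=\lceil\log n\rceil$ has loss at most $C/(1-\gamma)$.*

**Proof.** Let $A=\operatorname{clip}(S;a,b)$ have eigenvalues $\alpha_1\ge\dots\ge\alpha_p$, and suppose that $L=L(A,\Sigma)<M$. For some $x>0$ we have $x\Sigma\preceq A\preceq xL\Sigma$. Comparing ordered eigenvalues gives $\alpha_1>\alpha_2$ and $\alpha_{p-1}>\alpha_p$. Thus $a<\alpha_i<b$ for $1<i<p$, and $A-S$ has rank at most two.

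By interlacing, $L$ is at least the ratio of the third largest to the third smallest eigenvalue of $Z^TZ$. By the Marčenko–Pastur law, this ratio exceeds $M-\eta$ with probability tending to one. The last claim follows from Corollary 1(b). $\square$

The ratio of the two bounds is unbounded as $\gamma\uparrow1$. The next result shows that, when $p>n$, no estimator is uniformly within a constant factor of the oracle with the same sample size.

**Proposition 2.** *Fix $p>n$. Let $\Sigma_\varepsilon$ be diagonal, with $n$ entries equal to $1$ followed by $p-n$ entries equal to $\varepsilon\in(0,1]$. The laws of $L^*(S,\Sigma_\varepsilon)$ form a tight family. However, for every estimator $A$ that does not depend on $\varepsilon$, and every $M<\infty$,*
$$\inf_O\ \mathbb P_{O\Sigma_\varepsilon O^T}\{L(A,O\Sigma_\varepsilon O^T)\le M\}\to0\qquad(\varepsilon\to0),$$
*where the infimum is over orthogonal matrices.*

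**Proof.** Let $\Pi$ project onto the last $p-n$ coordinates. Then
$$Z^TZ/n+\Pi\preceq\Sigma_\varepsilon^{-1/2}(S+\varepsilon I)\Sigma_\varepsilon^{-1/2}\preceq Z^TZ/n+I.$$
Neither bound depends on $\varepsilon$, and the lower one is almost surely positive definite. This proves tightness.

Now let $O$ be Haar distributed, and let $X=Z\Sigma_\varepsilon^{1/2}O^T$. Then $X$ has the law of $(XX^T)^{1/2}Q$, where $Q$ is an independent, uniformly distributed $n\times p$ matrix with orthonormal rows. Splitting $Z=(Z_1,Z_2)$ after $n$ columns gives $XX^T=Z_1Z_1^T+\varepsilon Z_2Z_2^T$. The matrix $Z_1Z_1^T$ has a density on the symmetric matrices. Hence the laws of $XX^T$, $X$ and $\operatorname{cond}(A)$ converge in total variation as $\varepsilon\to0$. A loss of at most $M$ requires $\operatorname{cond}(A)\ge1/(\varepsilon M)$, and the probability of this event tends to zero. $\square$

## Appendix 1

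We use two facts about Gaussian variables. First, let $z$ be a standard Gaussian vector, $w$ a fixed vector, and $R$ a fixed matrix with $0\prec R\preceq I$. Diagonalizing $R$ and using $(1+x)^\rho\le1+\rho x$ for $0\le\rho\le1$ and $x>-1$, we obtain
$$\mathbb Ee^{\theta z^TRz}\le(1-2\theta)^{-\operatorname{tr}R/2},\qquad \mathbb Ee^{-\theta(z+w)^TR(z+w)}\le(1+2\theta)^{-\operatorname{tr}R/2},\tag{16}$$
for $0<\theta<1/2$ and $\theta>0$, respectively. Integrating the second bound against $\theta^{k-1}/(k-1)!$ shows, for an integer $k\ge1$, that
$$\mathbb E\{(z+w)^TR(z+w)\}^{-k}\le(a-2k)^{-k}\qquad\text{if }\operatorname{tr}R\ge a>2k.\tag{17}$$
Second, let $G$ be a standard Gaussian matrix with $k$ columns, and let $A$ be fixed. For $x\ge0$,
$$\mathbb P\{\|AG\|>\|A\|_F+\|A\|(\sqrt k+x)\}\le e^{-x^2/2}\tag{18}$$
(Halko et al., 2011, Propositions 10.1 and 10.3). The devices of deleting one column and of separating large from small population eigenvalues are standard in regression theory; see Bartlett et al. (2020).

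**Proof of Lemma 2.** Write $s=s_B$, $r=\operatorname{tr}R_B$, $r_j=\operatorname{tr}R_{B,j}$ and $q_j=q_j(B)$. Put $\delta=1/200$ and $f_j(q)=q/(q+b_j)$. The Sherman–Morrison formula and (7) give
$$r\le r_j\le r+1,\qquad n-r=\sum_jf_j(q_j),\qquad n-s=\sum_jf_j(s).$$
Each $f_j$ is concave as a function of $q$ and convex as a function of $1/q$. Let $w_j$ be the nonrandom weights that are proportional to $f_j'(s)$ and sum to one.

Suppose $r\le(1-\delta)s$. Then $\sum_jf_j(q_j)>\sum_jf_j(s)$, and the tangent line inequality in $q$ gives $\sum_jw_jq_j>s$. On this event every $r_j$ is at most $a=(1-\delta)s+1$. Since $z_j$ is independent of $R_{B,j}$, Jensen's inequality and (16) with $\theta=\delta/4$ yield
$$\mathbb P\{r\le(1-\delta)s\}\le e^{-\theta s}\sum_jw_j\,\mathbb E\exp(\theta q_j1\{r_j\le a\})\le e^{-\theta s}(1-2\theta)^{-a/2}\le Ce^{-\delta^2s/8}.$$

Suppose instead that $r\ge a'=(1+\delta)s$. The tangent line inequality in $1/q$ gives $\sum_jw_j/q_j>1/s$, and every $r_j$ is at least $a'$. With $k=\lfloor\delta s/4\rfloor$, Jensen's inequality and (17) yield
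$$\mathbb P\{r\ge a'\}\le s^k\sum_jw_j\,\mathbb E\bigl[q_j^{-k}1\{r_j\ge a'\}\bigr]\le(1+\delta/2)^{-k}.$$

Thus $|r-s|\le\delta s$ at confidence $s$. Finally, condition on $R_{B,j}$. When $|r_j-s|\le\delta s+1$, Chernoff's bound and (16) give $|q_j-s|\le2\delta s$ at confidence $s$. $\square$

**Proof of Lemma 5.** Let $s=s(\mu)$ and $B=nt\Sigma^{-1}$, so that $s_B=s$. We have
$$n(S+tI)=\Sigma^{1/2}(Z^TZ+B)\Sigma^{1/2},\qquad nP_t=\Sigma^{1/2}Z^TR_BZ\Sigma^{1/2}.$$
Put $M=(Z^TZ+B)^{-1}$ and $W=Z^TR_BZ$. For (10), it suffices to show that $\|M\|\le Cn/s^2$ and $\|W\|\le C\{s+(p-n)_+\}$.

Let $H=\{j:b_j\le s\}$, and let $H'$ be its complement. By (7), $|H|\le2n$ and $|H'|\le2(p-n+s)$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Since $M\preceq B^{-1}$ and $W\preceq B$, we have $\|M_{H'H'}\|\le1/s\le n/s^2$ and $\|W_{HH}\|\le s$. Two blocks remain.

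To bound $M_{HH}$, fix a unit vector $y\in\mathbb R^p$, and let the columns of $U$ be an orthonormal basis of $y^\perp$. Put $u_0=B^{-1}y/(y^TB^{-1}y)$, so that $y^Tu_0=1$ and $U^TBu_0=0$. By the identity (6), applied to $ZU$ and $U^TBU$,
$$\frac1{y^TMy}=\min_w\,(u_0+Uw)^T(Z^TZ+B)(u_0+Uw)\ge(Zu_0)^TR'(Zu_0),$$
where $R'=\{I+ZU(U^TBU)^{-1}U^TZ^T\}^{-1}\succeq R_B$. Given $ZU$, the matrix $R'$ is fixed, and $Zu_0=Zy+Z(u_0-y)$ is a shifted standard Gaussian vector. Let $D=\{\operatorname{tr}R_B\ge s/2\}$ and $k=\lfloor s/8\rfloor$. Since $D\subset\{\operatorname{tr}R'\ge s/2\}$, (17) gives
$$\mathbb E[(y^TMy)^k1_D]\le(4/s)^k.$$

Now let $\zeta$ be an independent standard Gaussian vector supported on $H$. If $v$ is a top unit eigenvector of $M_{HH}$, then $\zeta^TM\zeta\ge\|M_{HH}\|(v^T\zeta)^2$. Therefore
$$(2k-1)!!\;\mathbb E[\|M_{HH}\|^k1_D]\le(4/s)^k\,\mathbb E\|\zeta\|^{2k}\le(12n/s)^k.$$
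As $(2k-1)!!\ge(k/e)^k$, Markov's inequality shows that $\|M_{HH}\|1_D\le12e^2n/(sk)$ except with probability $e^{-k}$. The event $D$ holds at confidence $s$ by Lemma 2.

To bound $W_{H'H'}$, let $R_H$ be $R_B$ with the columns in $H'$ deleted. Then $R_H\succeq R_B$ and $\operatorname{tr}R_H\le\operatorname{tr}R_B+|H'|$, and $R_H$ is independent of the deleted columns $Z_{H'}$. By (18) and Lemma 2, at confidence $s$,
$$\|W_{H'H'}\|^{1/2}\le\|R_H^{1/2}Z_{H'}\|\le(2s+|H'|)^{1/2}+|H'|^{1/2}+s^{1/2}.$$
This proves (10).

If $n>p$, then $\sigma\ge1-p/n$, and letting $\mu\downarrow0$ in the first inequality of (10) gives the lower bound on $S$. The two upper bounds on $S$ follow from (18) with $G=Z^T$ and $x=\sqrt n$, taking $A=I$ and $A=\Sigma^{1/2}$. $\square$

## Appendix 2

**Proof of Lemma 4.** Write $s$, $d$ and $\omega$ for the values at $\mu$. Put $\theta_j=\mu/\tau_j$ and $\xi=30(|s|+\omega)/n$. Note that
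$$\omega=\sum_j\frac{\theta_j}{(1+\theta_j)^2},\qquad \sum_j\frac1{(1+\theta_j)^2}=d-\omega=n-s-\omega.$$
If $\xi\le1$, then $d-\omega\ge n/2$, and
$$d-\sum_j\frac4{4+\theta_j+\xi}=\sum_j\frac{\xi-3\theta_j}{(1+\theta_j)(4+\theta_j+\xi)}\ge\frac{\xi(d-\omega)}5-3\omega\ge3|s|.\tag{19}$$

(a) Since $\Delta\ge1$, we may assume $\xi\le1$. Let $B=\operatorname{diag}(s\theta_j)$ and $B'=B+s\xi I$. Then $s_B=s$. By (19), the left side of (7) for $B'$, evaluated at $4s$, is at most $4s+d-3s=n$. Hence $s_{B'}\ge4s$. By Lemma 2, at confidence $s$,
$$q_p(B)\le2s,\qquad q_p(B')\ge3s.$$
Let $u\in\mathbb R^{p-1}$ be the minimizer in the representation (6) of $q_p(B)$, that is, the ridge coefficient of $z_p$ on the other columns. Using $u$ as a trial point for $B'$ gives $q_p(B')\le q_p(B)+s\xi\|u\|^2$. Thus $\|u\|^2\ge1/\xi$.

Take $F=t(S+tI)^{-1}$ with $t=\mu s/n$. Then $\Sigma^{1/2}F\Sigma^{-1/2}=(Z^TZ+B)^{-1}B$. By block inversion, the last column of this matrix is
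$$\frac{b_p}{b_p+q_p(B)}\begin{pmatrix}-u\\1\end{pmatrix}.$$
Since $b_p=s\theta_p\ge s$, we conclude that $\Delta\ge\|u\|^2/9\ge1/(9\xi)$.

(b) Here $p>d=n+m$. Let $E$ be the projection onto $\ker S$. Choose top unit eigenvectors $v_1$ of $E\Sigma E$ and $v_2$ of $E\Sigma^{-1}E$, with $v_1^Tv_2\ge0$. The unit vector $w=(v_1+v_2)/\|v_1+v_2\|$ lies in $\ker S$ and satisfies $(w^Tv_i)^2\ge1/2$. Taking $F=ww^T$ gives
$$\Delta\ge(w^T\Sigma w)(w^T\Sigma^{-1}w)\ge\tfrac14\|E\Sigma E\|\,\|E\Sigma^{-1}E\|.\tag{20}$$

The subspace $\ker Z$ has the same law as the row space of a $(p-n)\times p$ standard Gaussian matrix $\tilde Z$. Since $\ker S=\Sigma^{-1/2}\ker Z$, in bounding the right side of (20) we may take
$$E=\Sigma^{-1/2}\tilde Z^T(\tilde Z\Sigma^{-1}\tilde Z^T)^{-1}\tilde Z\Sigma^{-1/2}.$$
From now on, $R_B$, $q_j(B)$ and $s_B$ refer to $\tilde Z$, with $p-n$ in place of $n$ in (7).

Let $B=\operatorname{diag}(m/\theta_j)$. Then $s_B=m$, because $m+\sum_j\theta_j/(1+\theta_j)=m+p-d=p-n$. As $B$ is a multiple of $\Sigma$, we have $E\succeq B^{-1/2}\tilde Z^TR_B\tilde ZB^{-1/2}$. Hence, for $j=1$ and $j=p$, at confidence $m$,
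$$E_{jj}\ge\frac{q_j(B)}{q_j(B)+b_j}\ge\frac{\theta_j}{\theta_j+2}.$$
It follows that
$$\|E\Sigma^{-1}E\|\ge\frac{E_{pp}}{\tau_p}\ge\frac1{3\tau_p},\qquad \|E\Sigma E\|\ge\tau_1E_{11}\ge\frac{\min(\tau_1,\mu)}3.\tag{21}$$
If $\xi>1$, then $n\mu/(m+\omega)<30\mu$, and (20) and (21) finish the proof.

Suppose $\xi\le1$, and let $B'=\operatorname{diag}\{2m/(\theta_j+\xi)\}$. By (19), the left side of (7) for $B'$, evaluated at $m/2$, equals
$$\frac m2+p-\sum_j\frac4{4+\theta_j+\xi}\ge\frac m2+p-d+3m>p-n.$$
Thus $s_{B'}<m/2$. As $x$ grows, $s_{xB'}$ increases continuously to $p-n>m$, so $s_{xB'}=m/2$ for some $x>1$. By Lemma 2, at confidence $m$,
$$\operatorname{tr}R_{B'}\le\operatorname{tr}R_{xB'}\le0.505m<0.99m\le\operatorname{tr}R_B.$$
The inequality $\tilde ZB'^{-1}\tilde Z^T\preceq\tilde ZB^{-1}\tilde Z^T$ must therefore fail. So some $y$ in the row space of $\tilde Z$ satisfies $y^TB'^{-1}y>y^TB^{-1}y$, which is to say $\xi\|y\|^2>\mu\,y^T\Sigma^{-1}y$. The vector $\beta=\Sigma^{-1/2}y$ lies in the range of $E$, and
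$$\|E\Sigma E\|\ge\frac{\beta^T\Sigma\beta}{\|\beta\|^2}>\frac\mu\xi=\frac{n\mu}{30(m+\omega)}.$$
Together with (20) and the first bound in (21), this proves (b). $\square$

## References

Bartlett, P. L., P. M. Long, G. Lugosi, and A. Tsigler (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences* 117(48), 30063–30070.

Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv preprint arXiv:2611.21254.

Cheng, C. and A. Montanari (2024). Dimension free ridge regression. *The Annals of Statistics* 52(6), 2879–2912.

Donoho, D. L., M. Gavish, and I. M. Johnstone (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *The Annals of Statistics* 46(4), 1742–1778.

Donoho, D. L. and B. Ghorbani (2018). Optimal covariance estimation for condition number loss in the spiked model. arXiv preprint arXiv:1810.07403.

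Frangella, Z., J. A. Tropp, and M. Udell (2023). Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications* 44(2), 718–752.

Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53(2), 217–288.

Hastie, T., A. Montanari, S. Rosset, and R. J. Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *The Annals of Statistics* 50(2), 949–986.

James, W. and C. Stein (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Volume 1, pp. 361–379.

Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23(1), 110–133.

Lacotte, J. and M. Pilanci (2021). Fast convex quadratic optimization solvers with adaptive sketching-based preconditioners. arXiv preprint arXiv:2104.14101.

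Ledoit, O. and M. Wolf (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *The Annals of Statistics* 40(2), 1024–1060.

Ledoit, O. and M. Wolf (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli* 24(4B), 3791–3832.

Marčenko, V. A. and L. A. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik* 1(4), 457–483.

Oh, S.-Y., B. Rajaratnam, and J.-H. Won (2015). On the solution path of regularized covariance estimators. Preprint.

Rudelson, M. and R. Vershynin (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics* 62(12), 1707–1739.

Won, J.-H., J. Lim, S.-J. Kim, and B. Rajaratnam (2013). Condition-number-regularized covariance estimation. *Journal of the Royal Statistical Society: Series B (Statistical Methodology)* 75(3), 427–450.
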